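\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of Sharpness for Causal Bounds\\ on Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\emergencystretch}{2em}
\maketitle

\begin{abstract}
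We consider dynamic treatment regimes when each unmeasured confounder acts
during one stage only. \citet{AF2026} proved that, in this setting, local
Manski-type sets of transition probabilities generate exactly the
interventional laws allowed by the data and the causal assumptions. We give a
shorter proof under the same hypotheses. We start from an arbitrary compatible
model and redraw its responses on events where the observed trajectory does
not use them. The trajectory is then unchanged almost surely, so the
observational law is preserved without any calculation. The argument treats
all state--treatment pairs at once and shows that the identified set of
transition kernels is the product of the local sets. As a by-product, a
contrast interval that Alvarez and Ferrando report as an outer bound is shown
to be sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime $d=(d_0,\ldots,d_{T-1})$ prescribes the treatment
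$d_t(s)$ for a patient found in state $s$ at time $t$. It is judged by its
value
\[
V^d=\E[Y^d],
\]
the mean outcome in a population that follows it. With sequential
exchangeability and positivity, the g-formula \citep{Robins1986} expresses
$V^d$ through the observational law $P$. With unmeasured confounding, one can
usually obtain only bounds, and it becomes important to know whether they can
be improved.

\citet{AF2026} settle this question for \emph{contemporaneous} confounding,
in which the latent factors of different stages are independent and each acts
directly only on the current treatment and the next state. They attach a set
of candidate transition probabilities to every time, state and treatment.
Their main result (Theorem~3.8 there) says that the trajectory laws assembled
from these sets are precisely the interventional laws of compatible causal
models. Most of the work lies in producing a model with prescribed
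transitions. Their proof builds treatment and transition mechanisms at each
state, in five cases, and pastes them together. It then recovers $P$ by an
induction over histories, using a Markov factorization of $P$ proved
separately.

This paper gives a proof that needs none of those steps. The theorem assumes
that some compatible model exists, and that model already generates $P$. We
therefore edit it. For each time, state and treatment we name one event $E$
on which the model's response $Z$ is to be kept. The local set turns out to
consist of the distributions $q$ with
\[
q(z)\ \geq\ \Pr(E,\,Z=z)\qquad\text{for all }z.
\]
The law of $Z$ obviously satisfies this inequality, which is one half of the
theorem. Any other solution is obtained by redrawing $Z$ outside $E$, where
the observed trajectory does not use it, and this is the other half.

\paragraph{Related work.}
The closest work is \citet{AF2026}. The model, the local sets and the
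sharpness theorem are theirs, and we know of no earlier proof of that theorem
other than the one in their Appendix~A. We share with them the
post-intervention factorization, the identity~\eqref{eq:key}, and the use of a
residual distribution as in~\eqref{eq:residual}. Each is derived below, and no
result of theirs is assumed.

Keeping the observed outcomes and filling in the missing ones is the classical
argument of \citet{Manski1990} for a single decision. \citet{Kitagawa2009}
describes identified sets of outcome distributions through lower envelopes, as
we do here, and \citet{BalkePearl1997} obtain sharp bounds from distributions
over response functions. The tutorial of \citet[Sections~4.1
and~4.3]{Honavar2026} applies the filling-in argument to several treatments at
once, and to regimes under unrestricted confounding. Neither application has
an independence structure to preserve. What we add is a way of filling in that
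keeps the stages independent, respects the missing edges of the graph, and
covers confounded, unconfounded and unobserved transitions with one formula.

There are also related results in reinforcement learning.
\citet{ZhangBareinboim2025} and \citet{LiZhangBareinboim2025} bound value
functions in confounded Markov decision processes by a causal Bellman
equation, which sends the unobserved mass to a worst or best next state. The
latter paper interprets its bound as the value in a worst-case compatible
environment. \citet{BrunsSmithZhou2023} study memoryless confounding under a
sensitivity model, where the product of the local sets is sharp for two
actions and is a relaxation for more. The backward induction of
Section~\ref{sec:bounds} is that of robust dynamic programming
\citep{Iyengar2005,NilimElGhaoui2005}.

\paragraph{Organization.}
Section~\ref{sec:model} sets out the model and its interventional laws.
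Section~\ref{sec:feasible} recalls the local sets and states the sharpness
theorem. Section~\ref{sec:bounds} deduces sharp bounds on values and
contrasts, Section~\ref{sec:example} applies them to an HIV example, and
Section~\ref{sec:conclusion} closes the paper. The theorem is proved in
Appendix~\ref{app:proof}, which can be read directly after
Section~\ref{sec:feasible}.

\section{Causal Model}\label{sec:model}

\subsection{Variables, Graph, and Admissible Models}

The setting is that of \citet{AF2026}. Let $T\geq1$, let
$\cS_0,\ldots,\cS_T$ be finite state spaces, and let $\cA$ be a finite set of
treatments. A \emph{model} is a system of structural equations
\begin{equation}\label{eq:scm}
\begin{aligned}
S_0&=f_0^S(\varepsilon_0^S), &
U_t&=f_t^U(\varepsilon_t^U),\\
A_t&=f_t^A(S_t,U_t,\varepsilon_t^A),\qquad &
S_{t+1}&=f_{t+1}^S(S_t,A_t,U_t,\varepsilon_{t+1}^S),
\end{aligned}
\end{equation}
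for $0\leq t<T$, whose noise terms $\varepsilon$ are mutually independent.
They live on a probability space $(\Omega,\Pr)$. The spaces in which the noise
terms and the latent variables $U_t$ take values may vary from model to model.
We call $(\varepsilon_t^U,\varepsilon_t^A,\varepsilon_{t+1}^S)$ the
\emph{stage-$t$ noise}.

Being recursive, the equations of a model $M$ have a unique solution. The
\emph{observed trajectory} is its part $(S_0,A_0,\ldots,A_{T-1},S_T)$, and
$P_M$ denotes the law of this trajectory. The outcome is $Y=y(S_T)$ for a
known real function $y$, so we do not list it as a separate coordinate.

A \emph{regime} $d$ consists of maps $d_t:\cS_t\to\cA$ for $0\leq t<T$. To
intervene according to $d$ is to substitute $A_t=d_t(S_t)$ for the treatment
equations and to keep the others (modularity). We write $P_M^d$ for the
resulting trajectory law and $V_M^d$ for the mean of $Y$ under it.

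A \emph{cell} is a triple $c=(t,s,a)$ with $0\leq t<T$, $s\in\cS_t$ and
$a\in\cA$. It is \emph{selected} by $d$ if $a=d_t(s)$. Three objects are
given. The first is the observational law $P$. The second is a graph $G$,
which has the arrows $S_t\to A_t$, $S_t\to S_{t+1}$, $A_t\to S_{t+1}$ and
$S_T\to Y$, and has a bidirected edge $A_t\leftrightarrow S_{t+1}$ at the
stages where confounding is allowed. The third is a family $\mathbf S$ of
nonempty \emph{successor sets} $\cS_c\subseteq\cS_{t+1}$, one for each cell.

\begin{definition}[Admissible models]\label{def:admissible}
A model $M$ belongs to $\cM=\cM(P,G,\mathbf S)$ if
\begin{enumerate}
\item[(i)] at each stage where $G$ lacks the edge
$A_t\leftrightarrow S_{t+1}$, the maps $f_t^A$ and $f_{t+1}^S$ have no latent
input in common, that is, at least one of them ignores $U_t$;\footnote{Letting
$U_t$ split into two independent parts, one for each map, changes nothing,
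since the parts can be absorbed into $\varepsilon_t^A$ and
$\varepsilon_{t+1}^S$.}
\item[(ii)] for each cell $c=(t,s,a)$, the map $f_{t+1}^S(s,a,\cdot,\cdot)$
takes its values in $\cS_c$;
\item[(iii)] $P_M=P$.
\end{enumerate}
\end{definition}

\begin{assumption}[Compatibility]\label{ass:nonempty}
The class $\cM$ is nonempty.
\end{assumption}

\noindent This is a hypothesis of the original theorem
\citep[Assumption~2.10]{AF2026}, and it is in force throughout.

\subsection{Responses and the Post-Intervention Factorization}

\begin{definition}[Responses and kernels]\label{def:kernel}
The \emph{response} of a model $M$ at the cell $c=(t,s,a)$ is
\[
Z_c=f_{t+1}^S(s,a,U_t,\varepsilon_{t+1}^S).
\]
Its law $\kappa_{M,c}$ is the \emph{structural transition kernel} at $c$, and
$\kappa_M=(\kappa_{M,c})_c$ is the array of all these kernels.
\end{definition}

\noindent Thus $Z_c$ is a function of the stage-$t$ noise, and the transition
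equation reads $S_{t+1}=Z_{(t,S_t,A_t)}$. Given next-state distributions
$q=(q_c)$ and a trajectory $\mathbf v=(s_0,a_0,\ldots,s_T)$, put
\begin{equation}\label{eq:law}
L_q^d(\mathbf v)=P(s_0)\prod_{t=0}^{T-1}\ind\{a_t=d_t(s_t)\}\,
q_{(t,s_t,d_t(s_t))}(s_{t+1}).
\end{equation}
Only the cells selected by $d$ enter this formula.

\begin{proposition}\label{prop:factor}
For every $M\in\cM$ and every regime $d$, we have $P_M^d=L_{\kappa_M}^d$.
\end{proposition}

\begin{proof}
Both sides vanish at $\mathbf v$ unless $a_t=d_t(s_t)$ for all $t$. In that
case the intervened model produces $\mathbf v$ exactly when $S_0=s_0$ and
$Z_{(t,s_t,a_t)}=s_{t+1}$ for all $t$. These $T+1$ events depend on disjoint
groups of noise terms, so their probabilities multiply.
\end{proof}

\section{Local Feasible Sets}\label{sec:feasible}

\subsection{The Default Construction}

Call a cell $c=(t,s,a)$ \emph{null} if $P(S_t=s,A_t=a)=0$. Call any other cell
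\emph{confounded} or \emph{unconfounded} according as $G$ has or lacks the
edge $A_t\leftrightarrow S_{t+1}$, and write
\[
\alpha_c=P(A_t=a\mid S_t=s),\qquad
\pi_c(z)=P(A_t=a,\,S_{t+1}=z\mid S_t=s).
\]
Let $\Delta(\cS_c)$ be the set of probability vectors on $\cS_{t+1}$ that
vanish outside $\cS_c$.

\begin{definition}[Default feasible sets]\label{def:default}
The family $\cQ^{\mathrm{default}}=(\cQ_c)_c$ is given by
\[
\cQ_c=
\begin{cases}
\Delta(\cS_c), & c\text{ null},\\
\{P(S_{t+1}\in\cdot\mid S_t=s,A_t=a)\}, & c\text{ unconfounded},\\
\{q\in\Delta(\cS_c):\ \pi_c\leq q\leq\pi_c+1-\alpha_c\text{ on }\cS_c\},
 & c\text{ confounded}.
\end{cases}
\]
\end{definition}

\subsection{The Interventional Ambiguity Set and Sharpness}

\begin{definition}[Ambiguity set and identified set]\label{def:sets}
For a regime $d$, let
\begin{align*}
\cP^d(\cQ^{\mathrm{default}})
 &=\{L_q^d:\ q_c\in\cQ_c\text{ at every cell $c$ selected by }d\},\\
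\cI^d(P,G,\mathbf S)&=\{P_M^d:\ M\in\cM\}.
\end{align*}
\end{definition}

\noindent \citet{AF2026} write the factor $P(s_0)$ in~\eqref{eq:law} as a
transition out of a dummy root state, with default set $\{P(S_0\in\cdot)\}$.
The ambiguity set is the same in either notation.

\begin{theorem}[Exact sharpness]\label{thm:sharp}
Under Assumption~\ref{ass:nonempty},
\begin{equation}\label{eq:product}
\{\kappa_M:\ M\in\cM\}=\prod_c\cQ_c .
\end{equation}
Consequently, for every regime $d$,
\begin{equation}\label{eq:sharp}
\cP^d(\cQ^{\mathrm{default}})=\cI^d(P,G,\mathbf S).
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:proof}.
\end{proof}

\noindent Equation~\eqref{eq:sharp} is Theorem~3.8 of \citet{AF2026}, for an
arbitrary horizon, pattern of bidirected edges and family of successor sets,
and with no positivity condition. Equation~\eqref{eq:product} says somewhat
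more, because a single model realizes the chosen kernels for all treatments
together.

\section{Causal Bounds via Backward Induction}\label{sec:bounds}

We now pass from laws to values. This section is not used in the proof of
Theorem~\ref{thm:sharp}.

\subsection{Regime Evaluation}

Fix $d$. Start from $\underline V_T^d=y$ and define
\begin{equation}\label{eq:recursion}
\underline V_t^d(s)=\min_{q\in\cQ_{(t,s,d_t(s))}}
 \sum_z q(z)\,\underline V_{t+1}^d(z),\qquad
\underline\theta^d=\sum_s P(S_0=s)\,\underline V_0^d(s).
\end{equation}
Define $\overline V_t^d$ and $\overline\theta^d$ in the same way with maxima.
The extrema exist because each $\cQ_c$ is a compact convex polytope, nonempty
by~\eqref{eq:product}. The next statement is the form of the result that
\citet{AF2026} obtain by combining their Theorems~3.8 and~4.4.

\begin{corollary}[Sharp value bounds]\label{cor:value}
For every regime $d$,
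$\{V_M^d:M\in\cM\}=[\underline\theta^d,\overline\theta^d]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sharp}, the left side is the set of means of $Y$ under
$L_q^d$ as $q$ ranges over $\prod_c\cQ_c$. It is a continuous image of a
convex set, hence an interval. By~\eqref{eq:law}, the mean for a given $q$ is
$\sum_sP(S_0=s)v_0(s)$, where $v_T=y$ and
$v_t(s)=\sum_zq_{(t,s,d_t(s))}(z)\,v_{t+1}(z)$. Downward induction gives
$v_t\geq\underline V_t^d$, with equality for all $t$ when $q$ takes a
minimizer in~\eqref{eq:recursion} at each selected cell. So the interval has
minimum $\underline\theta^d$, and likewise maximum $\overline\theta^d$.
\end{proof}

\subsection{Contrasts between Regimes}

\begin{corollary}[Joint attainment]\label{cor:contrast}
If no cell is selected by both $d$ and $d'$, then
\[
\{V_M^d-V_M^{d'}:M\in\cM\}
=\bigl[\,\underline\theta^d-\overline\theta^{d'},\
\overline\theta^d-\underline\theta^{d'}\bigr].
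\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:factor}, the two values depend on disjoint sets of
coordinates of $\kappa_M$. By~\eqref{eq:product}, these coordinates can be
chosen separately. The pair $(V_M^d,V_M^{d'})$ therefore ranges over the
product of the two intervals in Corollary~\ref{cor:value}.
\end{proof}

\section{Numerical Example}\label{sec:example}

\citet[Section~5.1]{AF2026} analyze the two-period HIV data of
\citet{Naimi2017}, allowing confounding at the first transition only. All
patients share one baseline state, and half are treated at time~$0$. The next
state records this treatment and whether viral load is low or high. The
outcome is the final CD4 count. Table~\ref{tab:hiv} gives the inputs for the
always-treat regime ($a=1$) and the never-treat regime ($a=0$).

\begin{table}[ht]
\centering
\caption{Inputs to the recursion, from Table~1 of \citet{AF2026}.}
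\label{tab:hiv}
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{$P(A_0=a,\text{ load})$}
& \multicolumn{2}{c}{$\E[Y\mid A_0=A_1=a,\text{ load}]$}\\
$a$ & low & high & low & high\\
\midrule
1 & 0.19557 & 0.30443 & 130.18 & 162.83\\
0 & 0.30305 & 0.19695 & \phantom{0}87.29 & 119.65\\
\bottomrule
\end{tabular}
\end{table}

In each row, the extremes in~\eqref{eq:recursion} place the unobserved mass
$1/2$ entirely on low or entirely on high viral load. To three decimals, this
gives $[140.120,\,156.445]$ for always-treat and $[93.663,\,109.843]$ for
never-treat. Subtracting before rounding gives
\[
[30.276,\ 62.781]
\]
for the contrast. Alvarez and Ferrando report this as an outer interval and
leave the attainability of its endpoints undecided. The two regimes select no
common cell, so by Corollary~\ref{cor:contrast} the interval is sharp.

\section{Conclusion}\label{sec:conclusion}

Under contemporaneous confounding, each default set fixes the distribution of
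a response on one event and leaves it free elsewhere. The free parts play no
role in generating the data, so they can all be changed at once inside any
admissible model. This accounts for the sharpness theorem of \citet{AF2026}
and for the product structure of the identified set of kernels. The argument
relies on the independence of the stages and on the absence of restrictions
linking different cells. It makes no claim about persistent confounders or
about models with such links, for example monotone responses.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:proof}

For $M\in\cM$ and a cell $c=(t,s,a)$, let
$D_c=\{f_t^A(s,U_t,\varepsilon_t^A)=a\}$ be the event that $M$ would assign
$a$ in state $s$. Define
\[
E_c=
\begin{cases}
\varnothing, & c\text{ null},\\
\Omega, & c\text{ unconfounded},\\
D_c, & c\text{ confounded},
\end{cases}
\qquad\qquad
\ell_c(z)=\Pr(E_c,\,Z_c=z).
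\]
The vector $\ell_c$ vanishes outside $\cS_c$ and has total mass $\Pr(E_c)$.

\begin{lemma}\label{lem:floor}
For every $M\in\cM$ and every cell $c$,
$\ \cQ_c=\{q\in\Delta(\cS_c):q\geq\ell_c\}$.
\end{lemma}

\begin{proof}
If $c$ is null, then $\ell_c=0$ and there is nothing to prove. Suppose it is
not. On $\{S_t=s\}$, the event $\{A_t=a,S_{t+1}=z\}$ coincides with
$D_c\cap\{Z_c=z\}$. The latter depends only on the stage-$t$ noise, while
$S_t$ depends only on earlier noise. Hence
\begin{equation}\label{eq:key}
\pi_c(z)=\Pr(D_c,\,Z_c=z),\qquad\text{and, summing over $z$,}\qquad
\alpha_c=\Pr(D_c).
\end{equation}
If $c$ is unconfounded, then $D_c$ and $Z_c$ are independent by
Definition~\ref{def:admissible}(i). So $\ell_c=\pi_c/\alpha_c$ is the observed
conditional law, and no other probability vector dominates it. If $c$ is
confounded, then $\ell_c=\pi_c$. The upper bound in
Definition~\ref{def:default} follows from the lower one, because a nonnegative
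vector $q-\pi_c$ of total mass $1-\alpha_c$ has no entry above $1-\alpha_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We begin with~\eqref{eq:product}.

\medskip
\noindent\emph{Forward inclusion.}
For $M\in\cM$ we have $\kappa_{M,c}\in\Delta(\cS_c)$ and
$\kappa_{M,c}(z)=\Pr(Z_c=z)\geq\ell_c(z)$. By Lemma~\ref{lem:floor},
$\kappa_{M,c}\in\cQ_c$.

\medskip
\noindent\emph{Reverse inclusion.}
Let $q\in\prod_c\cQ_c$, and pick any $M\in\cM$. By Lemma~\ref{lem:floor},
$q_c-\ell_c$ is nonnegative with total mass $1-\Pr(E_c)$, so
\begin{equation}\label{eq:residual}
q_c=\ell_c+\bigl(1-\Pr(E_c)\bigr)\,r_c
\end{equation}
for some $r_c\in\Delta(\cS_c)$, which is arbitrary if $\Pr(E_c)=1$. Enlarge
$\Omega$ to carry $\cS_c$-valued variables $R_c\sim r_c$, independent of one
another and of the noise of $M$. Let $M'$ be $M$ with its transition equations
replaced by
\[
S_{t+1}=Z'_{(t,S_t,A_t)},\qquad\text{where}\quad
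Z'_c=
\begin{cases}
Z_c & \text{on }E_c,\\
R_c & \text{off }E_c.
\end{cases}
\]
By~\eqref{eq:residual}, $Z'_c$ has law $q_c$. It remains to see that
$M'\in\cM$.

To write $M'$ in the form~\eqref{eq:scm}, append the variables $R_c$ of stage
$t$ to $\varepsilon_{t+1}^S$. If $G$ lacks the edge
$A_t\leftrightarrow S_{t+1}$, each $E_c$ at this stage is $\varnothing$ or
$\Omega$, so the transition needs no other new input and condition~(i) of
Definition~\ref{def:admissible} persists. If $G$ has the edge, move the
treatment noise into the confounder: use $(\varepsilon_t^U,\varepsilon_t^A)$
as the latent noise, $(U_t,\varepsilon_t^A)$ as the latent variable, and a
constant as the treatment noise. The treatment rule is as before, and the
latent variable now determines whether $E_c$ occurs. The new noise terms are
disjoint groups of independent variables, hence independent. Condition~(ii)
holds because $Z_c$ and $R_c$ lie in $\cS_c$.

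For condition~(iii), follow the observed trajectory of $M$. Almost surely it
visits no null cell. Whenever it visits a non-null cell $c$, the event
$D_c\subseteq E_c$ occurs, and so $Z'_c=Z_c$. This trajectory therefore solves
the equations of $M'$ almost surely, and $P_{M'}=P_M=P$. Thus $M'\in\cM$ and
$\kappa_{M'}=q$, which proves~\eqref{eq:product}.

\medskip
Finally, apply the map $q\mapsto L_q^d$ to both sides of~\eqref{eq:product}.
The left side becomes $\cI^d(P,G,\mathbf S)$ by
Proposition~\ref{prop:factor}. The right side becomes
$\cP^d(\cQ^{\mathrm{default}})$, since the sets $\cQ_c$ at unselected cells
are nonempty by the forward inclusion. This is~\eqref{eq:sharp}.
\end{proof}

\end{document}
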